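# Universally Consistent Regression Estimation with Strongly Mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**— Regression estimators for strongly mixing observations are usually analyzed under a known or a fast decay of the mixing coefficient $\alpha(j)$, and for merely ergodic observations no estimator is always consistent. We show that strong mixing alone is enough. Kernel, partitioning, nearest neighbor, and minimum complexity estimators, tuned without knowledge of $\alpha(j)$, are consistent for all stationary strongly mixing processes with bounded responses if and only if the number $m_N$ of observations per window (or per parameter) grows at least as fast as a power of the sample size $N$. For processes with $\alpha(j)=O(a(j))$, it suffices that $\ln m_N/(1+\sum_{j\le N}a(j)/j)\to\infty$. The classical conditions for independent observations therefore remain valid whenever $\sum a(j)/j<\infty$. When this series diverges, and $a$ is mildly regular, our condition is also necessary, and the corresponding loss in the effective number of observations cannot be avoided by any estimator. The same conditions govern kernel density estimation. The main tool is an inequality for the Hellinger distance between empirical and true averages that holds at every rate of mixing.

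**Index Terms**— Universal consistency, strong mixing, effective number of observations, minimum complexity regression estimation, Grothendieck inequality.

## I. INTRODUCTION

Suppose that we observe $N$ consecutive terms of a stationary process $\{X_i,Y_i\}_{i=-\infty}^{\infty}$, with $X_i\in\mathbb R^d$ and $Y_i\in[0,1]$, and wish to recover

$$f^*(x)=E[Y_1\mid X_1=x].$$

With $P_X$ the law of $X_1$, write $r(f,g)=\int(f-g)^2dP_X$. An estimator $\hat f_N$ is *consistent* if $E\,r(\hat f_N,f^*)\to0$.

For independent observations, consistency requires no assumption on the distribution. A local average is consistent as soon as the nominal number $m_N$ of observations in its window satisfies $m_N\to\infty$ and $m_N/N\to0$; see Stone [29], Devroye and Wagner [9], and, for densities, Devroye [7]. For ergodic observations the situation is the opposite. Nobel [22] proved that no regression estimator is consistent for all bounded ergodic processes, and Adams and Nobel [1] proved the same for density estimators.

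The strongly mixing processes of Rosenblatt [24] lie between these two classes. Modha and Masry [21] carried Barron's minimum complexity method [2] over to them. They assumed that $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$ with $\beta$ and $c$ known, and replaced $N$ in the penalty by an "effective number of observations" of order $N^{\beta/(\beta+1)}$. They noted that their assumption is stringent, since kernel estimators tolerate an algebraic decay. Later results under exponential decay include [5], [17], [20], and [27]. For slower decay, see [10], [12], [16], [19], [26], and [28]. The closest of these to our work are Irle [16], whose covariance arguments reach long-range dependence, and Steinwart, Hush, and Scovel [28], who obtain consistency under very weak dependence assumptions with a tuning sequence that depends on the process. In all the results known to us, either the decay of $\alpha(j)$ is restricted or the tuning depends on it.

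Two questions remain. Is any single estimator consistent for all strongly mixing processes? And how many observations does strong mixing really cost? We answer both. For processes with $\alpha(j)=O(a(j))$, the condition that replaces $m_N\to\infty$ is

$$\frac{\ln m_N}{S_N}\to\infty,\qquad S_N=1+\sum_{j=1}^N\frac{a(j)}{j}.\tag{1}$$

Since $S_N=o(\ln N)$ whenever $a(j)\to0$, customary choices such as $\sqrt N$ neighbors or a bandwidth of $N^{-1/(d+4)}$ work however slowly the process mixes. On the other hand, $(\ln N)^{100}$ neighbors can fail when $\alpha(j)=O(1/\ln j)$.

In Section II, we state these results (Theorems 2.1 and 2.2) and derive them from the later sections. In Section III, we bound the risks of abstract window estimators and of abstract minimum complexity estimators, including estimators based on neural networks. In Section IV, we prove the inequality on which these bounds rest. Like [21], we factor a Laplace transform. We do so for all windows and all values of the transform variable at once, so that the mixing coefficient is paid only once at each dyadic scale. In Section V, we construct the processes that make (1) necessary. The Appendix contains three auxiliary inequalities.

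Throughout, $K$ denotes an absolute constant whose value may change, and $0/0=0$.

## II. UNIVERSAL CONSISTENCY UNDER STRONG MIXING

### A. Rates of Mixing

Write $Z_i=(X_i,Y_i)$ and

$$\alpha(j)=\sup\big\{|P[AB]-P[A]P[B]|:\ A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge j)\big\}.$$

The process is *strongly mixing* if $\alpha(j)\to0$.

*Definition 2.1:* A *rate* is a nonincreasing sequence $a(j)\to0$. The process *mixes at rate* $a$ if $\alpha(j)\le\bar\alpha\,a(j)$ for some $\bar\alpha<\infty$ and all $j\ge1$.

The next assumption is used only in the converse results.

*Assumption 2.1 Slow Rate:* $\sum_j a(j)/j=\infty$, and $a(j)\ge j^{-1/8}$ for all large $j$.

For regularly varying rates, the first requirement implies the second.

For integers $q\ge1$ and real $m>0$, set

$$A_N(q)=\sum_{i\ge0:\ q2^i<N}\alpha(q2^i),\qquad \varepsilon_N(m)=\inf_{q\ge1,\ Q\ge2}\left\{\frac{qQ}{m}+\frac{A_N(q)}{\ln Q}\right\}.\tag{2}$$

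The quantity $\varepsilon_N(m)$ will take the place of the variance $1/m$ of an average of $m$ independent observations. Since $\alpha$ is nonincreasing, $A_N(1)\le2\sum_{j\le N}\alpha(j)/j$. Choosing $q=1$ and $Q=\sqrt m$ gives, for a process mixing at rate $a$,

$$\varepsilon_N(m)\le\frac1{\sqrt m}+\frac{4\bar\alpha S_N}{\ln m},\qquad m\ge4.\tag{3}$$

### B. The Estimators

Given a measurable window function $W:\mathbb R^d\times\mathbb R^d\to[0,1]$, put

$$\hat f_W(x)=\frac{\sum_{i=1}^NY_iW(x,X_i)}{\sum_{i=1}^NW(x,X_i)}.\tag{4}$$

Fix a measurable kernel $H$ with $c_01_{\{\|u\|\le r_0\}}\le H(u)\le1_{\{\|u\|\le1\}}$ for some $c_0,r_0>0$. Each of the following estimators has one deterministic tuning sequence, which we express through $m_N$.

- **(E1) Kernel.** Use (4) with $W(x,z)=H((x-z)/h_N)$. Here $m_N=Nh_N^d$.
- **(E2) Partitioning.** Use (4), where $W(x,z)$ indicates that $x$ and $z$ lie in the same cube of a grid of side $h_N$. Here $m_N=Nh_N^d$.
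- **(E3) Nearest neighbors.** Average the responses of the $m_N$ observations nearest to $x$, breaking ties in any measurable way. As usual, $\|X_1-x\|$ is assumed to have a continuous distribution for each $x$. This can be arranged by appending independent uniform coordinates to the $X_i$, which does not change $\alpha$.
- **(E4) Minimum complexity.** Suppose that $X_1\in[0,1]^d$. Let $\mathcal F_n$ be the set of $[0,1]$-valued functions that are constant on each of the $\gamma_n=2^{nd}$ dyadic cubes of side $2^{-n}$. For an effective number of observations $\bar N\le N$, minimize

$$\frac1N\sum_{i=1}^N[Y_i-f(X_i)]^2+\frac{\gamma_n}{\bar N}\tag{5}$$

  over all $n$ with $\gamma_n\le\bar N$ and all $f\in\mathcal F_n$. Here $m_N=N/\bar N$.
- **(E5) Kernel density.** Suppose that $X_1$ has a density $\varphi$. With $c_H=\int H$, let $\hat\varphi_N(x)=(c_HNh_N^d)^{-1}\sum_iH((x-X_i)/h_N)$. Here $m_N=Nh_N^d$, and consistency means that $E\int|\hat\varphi_N-\varphi|\to0$.

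Statements about "every process" are subject only to the restrictions on $P_X$ listed in (E3)–(E5). There is no smoothness assumption. The errors $Y_i-f^*(X_i)$ may depend on each other and on the whole design sequence.

### C. Necessary and Sufficient Conditions

**Theorem 2.1 Universal Consistency:** Let $a$ be a rate, and consider any of (E1)–(E5) with $m_N/N\to0$.

a) If (1) holds, the estimator is consistent for every stationary process mixing at rate $a$.

b) If (1) fails and Assumption 2.1 holds, the estimator is inconsistent for some stationary process mixing at rate $a$. One may take $X_1$ uniform on $[0,1]^d$, and $Y_1$ binary and independent of $X_1$.

**Corollary 2.1 Unknown Rate:** Let $m_N/N\to0$. Each of (E1)–(E5) is consistent for all stationary strongly mixing processes if and only if

$$\liminf_{N\to\infty}\frac{\ln m_N}{\ln N}>0.\tag{6}$$

**Corollary 2.2 The Classical Conditions:** If $\sum a(j)/j<\infty$, then $m_N\to\infty$ and $m_N/N\to0$ imply consistency for every process mixing at rate $a$. Under Assumption 2.1, they do not.

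The obstruction in Part b) is not peculiar to these estimators. For an integer $\bar N$, cut $[0,1]^d$ into $\bar N$ slabs of equal volume. Consider all stationary processes with $X_1\in[0,1]^d$, with $\alpha(j)\le\bar\alpha a(j)$, and with $f^*$ constant on each slab. Let $\mathcal M_N(\bar N,\bar\alpha)$ be the minimax value of $E\,r(\hat f_N,f^*)$ over this class, all estimators being allowed.

**Theorem 2.2 Effective Number of Observations:** Suppose that Assumption 2.1 holds, and let $\bar N$ depend on $N$. Then $\mathcal M_N(\bar N,\bar\alpha)\to0$ for every $\bar\alpha$ if and only if $\ln(N/\bar N)/S_N\to\infty$.

*Proof of Theorem 2.1:* The two parts use different tools: Part a) uses Theorems 3.1, 3.2, and 4.1, and Part b) uses Theorem 5.1.

*Part a).* By (1) and (3), $m_N\to\infty$ and $\varepsilon_N(m_N)\to0$. Consistency of (E1)–(E4) now follows from Examples 3.1–3.3.

For (E5), let $\varphi_N=E\hat\varphi_N$, so that $\varphi_N\to\varphi$ in $L_1$. Apply Theorem 4.1 with $g(x,Z_i)=H((x-X_i)/h_N)$, $\nu(dx)=dx/(c_Hh_N^d)$, $M=q=1$, and $Q=\sqrt{m_N}$. This gives

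$$E\int\big(\sqrt{\hat\varphi_N}-\sqrt{\varphi_N}\big)^2dx\le K\int\min\Big\{\varphi_N,\frac1{c_H\sqrt{m_N}}\Big\}dx+\frac{K\bar\alpha S_N}{\ln m_N}\to0.$$

The $L_1$ distance between two densities is at most twice the $L_2$ distance between their square roots, so (E5) is consistent.

*Part b).* There is a $B>1$ such that $\ln m_N\le(B-1)S_N$ along a subsequence, to which we restrict $N$. Take the process of Theorem 5.1 for this $B$. Its regression function is the constant $1-e^{-1}$. All design points with response 1 lie in a Poisson set $\mathcal J_N$ whose mean cardinality $\mu_N\ge1$ satisfies

$$\mu_Nm_N/N=O(e^{-S_N})\to0.\tag{7}$$

Call the design points with response 0 *fresh*. By Theorem 5.1, they are conditionally independent and uniform. By the ergodic theorem their proportion tends to $e^{-1}$, so there are at least $N/3$ of them with probability tending to one.

Estimators (E1) and (E2) vanish outside the $\sqrt d\,h_N$-neighborhood of $\mathcal J_N$. By (7), the expected volume of this neighborhood tends to zero, so both are inconsistent. Estimator (E5) puts mass at least $N^{-1}\sum_iY_i\to1-e^{-1}$ on the same neighborhood, so it is inconsistent as well.

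For (E3), use (7) to choose $v_N$ with $\mu_Nv_N\to0$ and $Nv_N/m_N\to\infty$. Fix $x\in(0,1)^d$. With probability tending to one, the ball of volume $v_N$ about $x$ misses $\mathcal J_N$ and contains at least $m_N$ fresh points. On this event $\hat f_N(x)=0$. By Fubini's theorem, (E3) is inconsistent.

For (E4), (7) says that $\mu_N/\bar N\to0$. Choose $n=n_N$ with $\mu_N/\gamma_n\to0$ and $\gamma_n/\bar N\to0$. Let $f\in\mathcal F_n$ be the indicator of the union of the cubes that meet $\mathcal J_N$. It errs only at fresh points, and its expected empirical loss is at most $\mu_N/\gamma_n$. The minimum of (5) therefore tends to zero in probability. If $\hat n$ is the selected index, it follows that, in probability,

$$\frac{\gamma_{\hat n}}N\to0\qquad\text{and}\qquad\frac1N\sum_{i:\,Y_i=0}\hat f_N(X_i)^2\to0.\tag{8}$$

Choose a deterministic $n'=n'_N$ with $\gamma_{n'}=o(N)$ and $P\{\hat n\le n'\}\to1$. Given at least $N/3$ fresh points, their relative frequencies on the $\gamma_{n'}$ cubes have expected $\ell_1$ distance at most $(3\gamma_{n'}/N)^{1/2}$ from the uniform distribution. Hence (8) yields $\int\hat f_N^2\,dx\to0$ in probability, and (E4) is inconsistent. $\square$

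*Proof of the Corollaries:* If (6) holds, apply Part a) with $a=\alpha$, for which $S_N=o(\ln N)$.

If (6) fails, then $\delta_l=\max\{0,\ln m_{N_l}\}/\ln N_l\to0$ along some sequence $N_l\to\infty$. The rate

$$a(j)=\max\Big\{\frac1{\ln(j+2)},\ \sup_{l:\,N_l\ge j}\delta_l\Big\}$$

satisfies Assumption 2.1, and $S_{N_l}\ge a(N_l)\ln N_l\ge\ln m_{N_l}$. Part b) applies, which proves Corollary 2.1.

If $S_N$ is bounded, (1) says only that $m_N\to\infty$. If $S_N\to\infty$, then $m_N=\lceil S_N\rceil$ satisfies the classical conditions and violates (1). This proves Corollary 2.2. $\square$

*Proof of Theorem 2.2:* Apply Theorem 3.1 with the slabs as windows. Then $Tf^*=f^*$, $M=1$, and $\int p^{-1}dP_X\le\bar N$. The risk is thus at most $K\varepsilon_N(N/\bar N)$, and (3) gives sufficiency.

For necessity, set $m_N=N/\bar N$ and take the process and subsequence of (7). Let $\sigma$ be a binary function that is constant on the slabs, and replace $Y_i$ by $Y_i\sigma(X_i)$. This does not increase $\alpha$, and the regression function becomes $(1-e^{-1})\sigma$.

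Choose the values of $\sigma$ by independent fair coin tosses. The data carry no information about $\sigma$ on a slab that misses $\mathcal J_N$, even if the original process and $\mathcal J_N$ are revealed. The Bayes risk is therefore at least $\frac14(1-e^{-1})^2(1-\mu_N/\bar N)$, which stays away from zero by (7). $\square$

### D. Discussion

*Remark 2.1:* The effective number of observations in [21] satisfies (6). With that choice, (E4) is consistent for every strongly mixing process, whatever finite positive values of $\beta$ and $c$ are supplied. The choice $\bar N=N/\ln N$, which is natural for independent observations, does not have this property. Theorem 2.2 concerns the number of parameters that can be estimated consistently. It does not replace the oracle inequality of [21], which has a smaller remainder and covers more general lists of models under exponential mixing.

*Remark 2.2:* Our bounds also give rates. If $X_1$ is bounded and $f^*$ is Lipschitz, Example 3.1 shows that (E1) and (E2) have risk $O(h_N^2+\varepsilon_N(Nh_N^d))$. Taking $Q=2$ in (2), we find that $\varepsilon_N(m)$ is

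- $O(1/m)$ for finitely dependent processes;
- $O((\ln m)^{1/\beta}/m)$ if $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$;
- $O(m^{-\gamma/(1+\gamma)})$ if $\alpha(j)\le\bar\alpha j^{-\gamma}$, for any $\gamma>0$.

No marginal or joint densities are needed. We do not claim that these rates are minimax.

*Remark 2.3:* Summing covariances, with the help of Lemma A1, proves (E2) consistent when $m_N$ is large compared with $1+\sum_{j\le N}\alpha(j)$. For $\alpha(j)$ of order $1/\ln j$, this permits only $o(\ln N)$ cells in the unit cube. Condition (1) permits $N/(\ln N)^{\omega_N}$ cells for any $\omega_N\to\infty$.

Sums over dyadic lags are familiar from Ibragimov's work [15] on the stronger maximal correlation coefficient; see also [3]. There they control variances. Under strong mixing they do not, which is why Section IV works with bounded transforms of the partial sums.

*Remark 2.4:* We prove convergence in mean and make no claim of almost sure convergence. The converse leaves out irregular rates for which $\sum a(j)/j$ diverges although $a(j)<j^{-1/8}$ infinitely often.

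## III. ABSTRACT REGRESSION ESTIMATION FRAMEWORK

In this section, the process is stationary and its mixing coefficients are arbitrary.

### A. Abstract Window Estimators

For a window function $W$, write

$$p(x)=E\,W(x,X_1),\qquad Tf(x)=\frac{E[W(x,X_1)f(X_1)]}{p(x)}.$$

The following covering condition is standard in the independent case [9], [11].

*Assumption 3.1:* We have $p>0$ almost everywhere with respect to $P_X$, and $\int W(x,z)\,p(x)^{-1}dP_X(x)\le M$ for all $z$.

**Theorem 3.1:** Suppose that Assumption 3.1 holds.

a) For all integers $q\ge1$ and all $Q\ge2$,

$$E\,r(\hat f_W,Tf^*)\le K\int\min\Big\{1,\frac{qQ}{Np(x)}\Big\}dP_X(x)+\frac{KMA_N(q)}{\ln Q}.\tag{9}$$

b) Let windows $W_N$, with operators $T_N$, satisfy Assumption 3.1 with a common $M$. Suppose that for almost every $x$, the function $W_N(x,\cdot)$ vanishes outside a ball about $x$ whose radius tends to zero. Then $r(T_Nf^*,f^*)\to0$.

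*Proof:* Let $\hat p_1(x)$ and $\hat p_0(x)$ be the sample means of $Y_iW(x,X_i)$ and $(1-Y_i)W(x,X_i)$. Let $p_1(x)$ and $p_0(x)$ be their expectations. Then $\hat f_W=\hat p_1/(\hat p_0+\hat p_1)$, $p=p_0+p_1$, and $Tf^*=p_1/p$. By Lemma A3,

$$(\hat f_W-Tf^*)^2\le\frac{(\sqrt{\hat p_0}-\sqrt{p_0})^2+(\sqrt{\hat p_1}-\sqrt{p_1})^2}{p}.$$

Applying Theorem 4.1 to each term, with $d\nu=p^{-1}dP_X$, proves (9).

By Jensen's inequality and Assumption 3.1, each $T_N$ has norm at most $\sqrt M$ on $L_2(P_X)$. For bounded continuous $f$, dominated convergence gives $T_Nf\to f$ in $L_2(P_X)$. Such functions are dense, and b) follows. $\square$

*Example 3.1 Kernels and Partitions:* For (E1), tile $\mathbb R^d$ by cubes $A$ of diameter $r_0h_N$. On $A$ we have $p\ge c_0P_X(A)$, so $\int_Ap^{-1}dP_X\le1/c_0$. A ball of radius $h_N$ meets a bounded number of these cubes, so Assumption 3.1 holds with $M$ depending only on $H$ and $d$. A bounded set $D$ meets $O(h_N^{-d})$ cubes. Hence (9) gives

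$$E\,r(\hat f_N,T_Nf^*)\le KP_X(D^c)+K_D\,\varepsilon_N(m_N),$$

with $K_D$ independent of $N$. The same holds for (E2), using the cubes of its own grid. Since $D$ is arbitrary, Part b) yields consistency when $h_N\to0$ and $\varepsilon_N(m_N)\to0$.

*Example 3.2 Nearest Neighbors:* As in [8], we compare (E3) with an estimator that has deterministic windows. Let $B(x,t)$ be the closed ball of radius $t$ about $x$, and let $W(x,z)$ indicate that

$$P_X\big(B(x,\|x-z\|)\big)\le m_N/N.$$

Then $p(x)=m_N/N$. Stone's cone lemma [11, Lemma 6.2] states that $P_X\{x:P_X(B(x,\|x-z\|))\le t\}\le M_dt$ for all $z$ and $t$, with $M_d$ depending only on $d$. This is Assumption 3.1. If $m_N/N\to0$, the window shrinks to $x$ for every $x$ in the support of $P_X$.

Let $V(x)=\sum_iW(x,X_i)$. Estimator (E3) and $\hat f_W$ average the responses over nested index sets of sizes $m_N$ and $V(x)$. Therefore

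$$|\hat f_N(x)-\hat f_W(x)|\le\frac{|V(x)-m_N|}{\max\{V(x),m_N\}}\le2\left|\sqrt{V(x)/m_N}-1\right|.$$

Theorem 4.1, with $g(x,Z_i)=W(x,X_i)$ and $d\nu=p^{-1}dP_X$, bounds the expected integral of the square of the right side. Together with (9), it gives $E\,r(\hat f_N,T_Nf^*)\le KM_d\,\varepsilon_N(m_N)$. So (E3) is consistent when $m_N/N\to0$ and $\varepsilon_N(m_N)\to0$.

### B. Abstract Minimum Complexity Estimators

Let $\mathcal F_1,\mathcal F_2,\dots$ be a list of models consisting of $[0,1]$-valued functions, and let $\gamma_n$ increase to infinity.

*Assumption 3.2:* For each $n$, the design space has a measurable partition into at most $\gamma_n$ cells such that every $f\in\mathcal F_1\cup\dots\cup\mathcal F_n$ varies by at most $\delta_n$ on each cell.

Let $\bar N\ge\gamma_1$, and let $\kappa$ be the largest $n$ with $\gamma_n\le\bar N$. Let $\hat f_N$ be a measurable minimizer of (5) for this list. Its index of resolvability is

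$$R_N(f^*)=\min_{n\le\kappa}\Big\{\inf_{f\in\mathcal F_n}r(f,f^*)+\frac{\gamma_n}{\bar N}\Big\}.$$

**Theorem 3.2:** Under Assumption 3.2,

$$E\,r(\hat f_N,f^*)\le R_N(f^*)+8\delta_\kappa+K\sqrt{\varepsilon_N(N/\bar N)}.$$

*Proof:* Put $\ell_f(x,y)=y(1-f(x))^2+(1-y)f(x)^2$. This differs from $(y-f(x))^2$ by a term that does not involve $f$. Hence $r(\hat f_N,f^*)\le R_N(f^*)+2\Delta$, where $\Delta$ is the supremum of $|N^{-1}\sum_i\ell_f(Z_i)-E\ell_f(Z_1)|$ over the first $\kappa$ models.

Take the partition for $n=\kappa$. Let $g(w,\cdot)$ run through the functions $y1_A(x)$ and $(1-y)1_A(x)$, where $A$ is a cell. There are at most $2\bar N$ of these functions, and they sum to one. Denote their sample means and expectations by $\hat p(w)$ and $p(w)$. Then

$$\Delta\overset{(a)}{\le}4\delta_\kappa+\sum_w|\hat p(w)-p(w)|\overset{(b)}{\le}4\delta_\kappa+2\Big[\sum_w\big(\sqrt{\hat p(w)}-\sqrt{p(w)}\big)^2\Big]^{1/2},$$

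where (a) holds because replacing $f$ on each cell by one of its values changes $\ell_f$ by at most $2\delta_\kappa$, and (b) is the Cauchy–Schwarz inequality. Now apply Theorem 4.1 with counting measure and $M=1$. $\square$

*Example 3.3 Histograms:* The list in (E4) has $\delta_n=0$. Its union is dense among the $[0,1]$-valued functions in $L_2(P_X)$, so $R_N(f^*)\to0$ as $\bar N\to\infty$. Thus (E4) is consistent if also $\varepsilon_N(m_N)\to0$.

*Example 3.4 Neural Networks:* Let $\phi$ be a sigmoid with Lipschitz constant $D$. On $[0,1]^d$, let $\mathcal F_n$ consist of the networks $c_0+\sum_{i\le n}c_i\phi(a_i\cdot x+b_i)$, clipped to $[0,1]$, in which $\sum_i|c_i|$, $\|a_i\|_1$, and $|b_i|$ are at most $n$. Assumption 3.2 holds with $\gamma_n=\lceil Dn^3\rceil^d$ and $\delta_n=1/n$, and the union of the models is dense [4].

Consequently, with $\bar N=N^\theta$ for any $0<\theta<1$, the estimator is consistent for every strongly mixing process with design in $[0,1]^d$. This may be compared with the network estimators of White [30] and of [21], which are analyzed under conditions on the decay of the mixing coefficients.

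## IV. A HELLINGER INEQUALITY FOR STRONGLY MIXING PROCESSES

**Theorem 4.1:** Let $\{Z_i\}$ be stationary, with values in any measurable space. Let $\nu$ be a $\sigma$-finite measure on a Borel subset of a Euclidean space. Let $g(w,z)\in[0,1]$ be jointly measurable, and suppose that

$$\int g(w,z)\,\nu(dw)\le M\quad\text{for all }z.\tag{10}$$

Write $p(w)=E\,g(w,Z_1)$ and $\hat p(w)=N^{-1}\sum_{i=1}^Ng(w,Z_i)$. Then, for all integers $N,q\ge1$ and all $Q\ge2$,

$$E\int\big(\sqrt{\hat p}-\sqrt p\big)^2d\nu\le K\int\min\Big\{p,\frac{qQ}N\Big\}d\nu+\frac{KMA_N(q)}{\ln Q}.\tag{11}$$

*Remark 4.1:* For a partition into $k$ cells, the right side of (11) is at most $K(qQk/N+A_N(q)/\ln Q)$. The term containing the mixing coefficients does not depend on $k$.

*Proof:* We first take $q=1$. Build a binary tree of intervals with root $\{1,\dots,N\}$. Each node $J$ with $|J|\ge2$ is split into a left part $J'$ of size $\lfloor|J|/2\rfloor$ and a right part $J''$. Both parts have size between $|J|/3$ and $2|J|/3$.

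For an index set $I$, let $V_I(w)=\sum_{i\in I}g(w,Z_i)$. For $s>0$, define

$$\Gamma_J(s,w)=\operatorname{cov}\big(e^{-sV_{J'}(w)},e^{-sV_{J''}(w)}\big),\qquad\Gamma(s,w)=\sum_J|\Gamma_J(s,w)|.$$

Sums over $J$ range over the nodes with $|J|\ge2$. The first of two lemmas bounds $\Gamma$ on average over $s$ and $w$.

**Lemma 4.1:**

$$\int\!\!\int_0^\infty\Gamma(s,w)\,\frac{ds}{s^2}\,\nu(dw)\le96\,MN\,A_N(1).$$

*Proof:* Let $\|\cdot\|$ be the norm of $L_2(s^{-2}ds\otimes\nu)$. For $v\ge0$,

$$\int_0^\infty(1-e^{-sv})^2\frac{ds}{s^2}\le\int_0^\infty\min\{v^2,s^{-2}\}\,ds=2v.$$

By (10), it follows that for every $I$ and every outcome,

$$\|1-e^{-sV_I}\|^2\le2M|I|.\tag{12}$$

Fix $J$, and number the elements of $J''$ as $1,2,\dots$ from the left. Let $B_i$ contain those with numbers in $[2^i,2^{i+1})$, and let $C_i$ contain those with larger numbers. Telescoping gives

$$1-e^{-sV_{J''}}=\sum_{i\ge0:\ 2^i<|J|}U_i,\qquad U_i=e^{-sV_{C_i}}\big(1-e^{-sV_{B_i}}\big).$$

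The function $U_i$ depends only on observations at distance at least $2^i$ to the right of $J'$. By (12), $\|U_i\|^2\le2M2^i$. Applying Lemma A1 to $1-e^{-sV_{J'}}$ and each $U_i$, we obtain

$$\int\!\!\int|\Gamma_J|\,\frac{ds}{s^2}\,d\nu\le16M\sum_{i:\ 2^i<|J|}\alpha(2^i)\,2^{i/2}|J|^{1/2}.\tag{13}$$

Along the chain of nodes containing a given index $t$, sizes increase by a factor of at least $3/2$ at each step. Thus

$$\sum_{J:\,|J|>2^i}|J|^{1/2}=\sum_{t=1}^N\ \sum_{J\ni t,\ |J|>2^i}|J|^{-1/2}\le\frac{N2^{-i/2}}{1-\sqrt{2/3}}\le6N2^{-i/2}.$$

Summing (13) over $J$ proves the lemma. $\square$

The second lemma shows that, for a given $w$, one value of $s$ at which $\Gamma$ is small is enough.

**Lemma 4.2:** Fix $w$ with $p=p(w)>0$. For every $s$ with $1/(Np)\le s\le1$,

$$E\big(\sqrt{\hat p}-\sqrt p\big)^2\le37sp+\frac{74\,\Gamma(s,w)}{Ns}.$$

*Proof:* Put $L_I=Ee^{-sV_I}$ and $L=Ee^{-sg(w,Z_1)}$. We have $L_J=L_{J'}L_{J''}+\Gamma_J$, and each $L_I$ lies in $[0,1]$. By induction on the tree, every node $I$ satisfies

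$$|L_I-L^{|I|}|\le\sum_{J\subseteq I}|\Gamma_J|.\tag{14}$$

Let $\theta_I=sp|I|$. Since $0\le g\le1$, we have $L\le1-sp+s^2p/2$. If $\theta_I\le1$, it follows that

$$L^{|I|}\le e^{-\theta_I(1-s/2)}\le e^{-\theta_I}+s/2.\tag{15}$$

Let $\mathcal I$ be the family of maximal nodes with $\theta_I\le1$. These nodes partition $\{1,\dots,N\}$, because $sp\le1$. Each has $\theta_I\ge1/3$: either it is the root, for which $spN\ge1$, or its parent has $\theta>1$.

For $I\in\mathcal I$, the variable $\xi_I=V_I/(p|I|)$ has mean one, and $sV_I=\theta_I\xi_I$. Therefore

$$\begin{aligned}E\big(\sqrt{\hat p}-\sqrt p\big)^2&\overset{(a)}{\le}\sum_{I\in\mathcal I}\frac{p|I|}N\,E\big(\sqrt{\xi_I}-1\big)^2\\&\overset{(b)}{\le}74\sum_{I\in\mathcal I}\frac{p|I|}N\big(L_I-e^{-\theta_I}\big)\\&\overset{(c)}{\le}74\sum_{I\in\mathcal I}\frac{p|I|}N\Big(\frac s2+\sum_{J\subseteq I}|\Gamma_J|\Big)\\&\overset{(d)}{\le}37sp+\frac{74\,\Gamma(s,w)}{Ns},\end{aligned}$$

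where (a) uses the convexity of $(\sqrt x-1)^2$; (b) uses Lemma A2 and $E\xi_I=1$; (c) uses (14) and (15); and (d) uses $p|I|\le1/s$ and the disjointness of the nodes in $\mathcal I$. $\square$

We now combine the lemmas. If $Np(w)<Q$, use the trivial bound $E(\sqrt{\hat p}-\sqrt p)^2\le2p$. Otherwise, average Lemma 4.2 over $s\in[1/(Np),Q/(Np)]$ with respect to the probability measure $ds/(s\ln Q)$. This gives

$$E\big(\sqrt{\hat p}-\sqrt p\big)^2\le\frac{37Q}N+\frac{74}{N\ln Q}\int_0^\infty\Gamma(s,w)\,\frac{ds}{s^2}.$$

Integrating over $w$ and using Lemma 4.1 proves (11) for $q=1$.

For $q\ge N$, (11) follows from the trivial bound. For $1<q<N$, we use Hoeffding's interleaved blocks [14], as in [21]. The mean $\hat p$ is a convex combination of the sample means over the $q$ residue classes modulo $q$. Each class is a sample of size $N'\ge N/(2q)$ from a stationary process whose coefficients are at most $\alpha(qj)$. Moreover, $2^i<N'$ implies $q2^i<N$. Applying the case already proved to each class, and using convexity, completes the proof of Theorem 4.1. $\square$

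## V. STRONGLY MIXING PROCESSES WITH FEW DISTINCT VALUES

We construct a process that keeps returning to design points it has already visited. It is strongly mixing because the past gives little indication of which points will return soon. The building block is a Poisson system of null recurrent renewal sets. Systems of this kind are familiar from the theory of stationary stable processes [25].

**Theorem 5.1:** Suppose that Assumption 2.1 holds, and let $B>0$. There exist a stationary process $\{X_i,Y_i\}$ mixing at rate $a$, and a random element $\eta$, with the following properties.

i) The $Y_i$ are binary functions of $\eta$, and $P\{Y_1=1\}=1-e^{-1}$. The variable $X_1$ is uniform on $[0,1]^d$ and independent of $Y_1$.

ii) Given $\eta$, the $X_i$ with $Y_i=0$ are independent and uniform.

iii) The $X_i$ with $Y_i=1$ and $1\le i\le N$ belong to a homogeneous Poisson set $\mathcal J_N\subset[0,1]^d$ determined by $\eta$. Its mean cardinality satisfies $1\le\mu_N=O(Ne^{-BS_N})$.

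*Proof:* Define

$$b(j)=\min\{1/5,\,3Ba(j^2)\},\qquad G(j)=\prod_{i=1}^j\Big(1-\frac{b(i)}i\Big),\qquad F(j)=\frac{b(j)}jG(j-1),$$

with $G(0)=1$. The sum of $a(i)/i$ over $j^2\le i<(j+1)^2$ is at most $3a(j^2)/j$. Hence $\sum_{j\le N}b(j)/j\ge BS_N-O(1)$, and

$$G(N)=O(e^{-BS_N}).\tag{16}$$

In particular $G(N)\to0$, so $F$ is a probability distribution on the positive integers, with tail $\sum_{i>j}F(i)=G(j)$. Since $-\ln(1-x)\le5x/4$ on $[0,1/5]$, we also have

$$\frac{G(j)}{G(N)}\le\exp\Big(\frac14\sum_{j<i\le N}\frac1i\Big)\le2\Big(\frac N{j+1}\Big)^{1/4},\qquad0\le j<N.\tag{17}$$

Let $R$ and $R'$ be independent renewal sets starting at 0, with increments of law $F$, and put $u(j)=P\{j\in R\}$. For an integer $x$, define a $\sigma$-finite measure on subsets $C$ of $\mathbb Z$ by

$$\Lambda=\sum_{s\le x<t}F(t-s)\,\operatorname{Law}\big((s-R)\cup(t+R')\big).\tag{18}$$

This measure does not depend on $x$. Indeed, on passing from $x$ to $y=x+1$, the terms with $t=y$ are replaced by those with $s=y$, and both groups sum to the law of $(y-R)\cup(y+R')$. Thus $\Lambda$ is shift invariant, and its restriction to $\{y\in C\}$ is that probability law.

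Let $\eta$ be a Poisson process of pairs $(C,v)$ whose intensity is the product of $\Lambda$ and Lebesgue measure on $[0,1]^d$. We call $v$ the *label* of the pair. The number of pairs with $i\in C$ is Poisson with mean one. If there is such a pair, set $Y_i=1$ and let $X_i$ be the label of one of them, chosen at random. Otherwise, set $Y_i=0$ and draw $X_i$ uniformly. These random choices are made independently for different $i$.

The resulting process is stationary and satisfies i) and ii). Let $\mathcal J_N$ be the set of labels of the pairs for which $C$ meets $\{1,\dots,N\}$. By (18) with $x=0$, and by (17),

$$1\le\mu_N=\sum_{j=0}^{N-1}G(j)\le3NG(N).$$

Together with (16), this proves iii). It remains to bound $\alpha(k)$. We do so first for a single renewal set.

**Lemma 5.1:** Let $k\ge9$. Let $f,g\in L_2(\Lambda)$ depend only on $C\cap(-\infty,0]$ and on $C\cap[k,\infty)$, respectively. Then

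$$\Big|\int fg\,d\Lambda\Big|\le\rho_k\|f\|\,\|g\|,\qquad\rho_k=3\pi Ba(k)+3k^{-1/8}.$$

*Proof:* We may take $f,g\ge0$ and $\|f\|=\|g\|=1$. Put $f_s=Ef(s-R)$, $g_t=Eg(t+R)$, and $n=\lceil\sqrt k\rceil$. Note that $n\le k/2$. For $n\le x<k$, (18) gives

$$\int fg\,d\Lambda=\sum_{i,j\ge0}F(i+j+1)\,f_{x-i}\,g_{x+1+j}.\tag{19}$$

By (18) and Jensen's inequality, $\sum_iG(i)f_{x-i}^2\le1$ and $\sum_jG(j)g_{x+1+j}^2\le1$. Since $G$ is nonincreasing,

$$F(i+j+1)\le\sqrt{G(i)G(j)}\ \frac{b(i+j+1)}{i+j+1}.$$

Hilbert's inequality [13] states that the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$ on $\ell_2$. Apply it separately to the terms of (19) with $i\ge n$ and with $i<n$. We obtain

$$\int fg\,d\Lambda\le\pi b(n)+\frac\pi5\Big(\sum_{i<n}f_{x-i}^2\Big)^{1/2}.\tag{20}$$

The first term is at most $3\pi Ba(k)$. We choose $x$ to make the second small.

For $1\le s\le k$, the number $f_s$ is the inner product of $f$ with $1_{\{s\in C\}}$. These indicators have Gram matrix $u(|s-s'|)$. The renewal identity $\sum_{j=0}^ku(j)G(k-j)=1$ and (17) show that its row sums are at most $2/G(k)\le4k^{1/4}$. The same bound holds for its operator norm, so

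$$\sum_{s=1}^kf_s^2\le4k^{1/4}.$$

There are at least $k/2$ admissible values of $x$, and each $f_s^2$ appears in (20) for at most $n\le2\sqrt k$ of them. For some $x$, the sum in (20) is therefore at most $16k^{-1/4}$. The second term of (20) is then at most $3k^{-1/8}$. $\square$

**Lemma 5.2:** For $k\ge9$, $\alpha(k)\le\rho_k$.

*Proof:* In $L_2$ of the intensity of $\eta$, let $\mathcal H_-$ be the subspace of functions of $(C\cap(-\infty,0],v)$, and let $\mathcal H_+$ be the subspace of functions of $(C\cap[k,\infty),v)$. By (18), the intensity is $\sigma$-finite on both of the corresponding $\sigma$-algebras. Apply Lemma 5.1 for each $v$, and then the Cauchy–Schwarz inequality. This shows that the orthogonal projections onto the two subspaces satisfy $\|\Pi_-\Pi_+\|\le\min\{1,\rho_k\}$. Every tensor power of $\Pi_-\Pi_+$ therefore has norm at most $\rho_k$.

Let $D_-\in\sigma(Z_i,i\le0)$ and $D_+\in\sigma(Z_i,i\ge k)$, and put $\Phi_\pm=P[D_\pm\mid\eta]$. The two events are conditionally independent given $\eta$, so

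$$P[D_-D_+]-P[D_-]P[D_+]=\operatorname{cov}(\Phi_-,\Phi_+).$$

We use the Fock space identity [18, Theorem 1.1]. For square integrable functionals of a Poisson process with $\sigma$-finite intensity, it states that

$$\operatorname{cov}(\Phi,\Psi)=\sum_{n\ge1}\frac1{n!}\langle\Phi^{(n)},\Psi^{(n)}\rangle.\tag{21}$$

Here $\Phi^{(n)}(y_1,\dots,y_n)$ is the expected $n$th-order difference of $\Phi$ under the addition of the points $y_1,\dots,y_n$, and the inner product is taken with respect to the $n$th power of the intensity.

Adding a pair $(C,v)$ affects $\Phi_-$ only through $(C\cap(-\infty,0],v)$. Hence $\Phi_-^{(n)}\in\mathcal H_-^{\otimes n}$, and likewise $\Phi_+^{(n)}\in\mathcal H_+^{\otimes n}$. It follows that

$$|\operatorname{cov}(\Phi_-,\Phi_+)|\le\rho_k\sum_{n\ge1}\frac{\|\Phi_-^{(n)}\|\,\|\Phi_+^{(n)}\|}{n!}\le\rho_k\sqrt{\operatorname{var}\Phi_-\operatorname{var}\Phi_+}\le\rho_k,$$

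where the middle step uses the Cauchy–Schwarz inequality and (21). $\square$

By Assumption 2.1, $a$ is positive and $\rho_k=O(a(k))$. The process thus mixes at rate $a$, and Theorem 5.1 is proved. $\square$

## APPENDIX

The first lemma is a form of the Hilbert space covariance inequality of Dehling and Philipp [6].

*Lemma A1:* Let $\lambda$ be a $\sigma$-finite measure with $L_2(\lambda)$ separable. Let $U(t)$ and $V(t)$ be bounded, jointly measurable random functions determined by $\{Z_i,i\le l\}$ and $\{Z_i,i\ge l+j\}$, respectively. Suppose that their norms in $L_2(\lambda)$ never exceed $c_1$ and $c_2$. Then

$$\int|\operatorname{cov}(U(t),V(t))|\,\lambda(dt)\le8\,\alpha(j)\,c_1c_2.$$

*Proof:* Multiply $V(t)$ by the sign of the covariance, which is not random. The left side then equals $E\langle U,V\rangle-\langle EU,EV\rangle$. By approximation, we may suppose that $U$ and $V$ take finitely many values $u_i$ and $v_k$, on events $A_i$ and $B_k$.

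The matrix $c_{ik}=P[A_iB_k]-P[A_i]P[B_k]$ satisfies $|\sum c_{ik}s_it_k|\le4\alpha(j)$ for all signs $s_i,t_k$. Grothendieck's inequality [23] states that replacing the products $s_it_k$ by inner products of vectors in the unit ball increases such a bound by a factor of less than 2. Hence $\sum c_{ik}\langle u_i,v_k\rangle\le8\alpha(j)c_1c_2$. $\square$

*Lemma A2:* For $1/3\le\theta\le1$ and $x\ge0$,

$$(\sqrt x-1)^2\le74\big[e^{-\theta x}-e^{-\theta}+\theta e^{-\theta}(x-1)\big].$$

*Proof:* For real $y$, we have $e^{-y}-1+y\ge y^2/(2+|y|)$. This follows from Taylor's formula for $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$. Taking $y=\theta(x-1)$, the bracket is at least $(x-1)^2/(9e(2+|x-1|))$.Finally, $(x-1)^2\ge(\sqrt x-1)^2(x+1)$, while $2+|x-1|\le3(x+1)$ and $27e<74$. $\square$

*Lemma A3:* For $u,v,u_0,v_0\ge0$ with $u_0+v_0>0$,

$$(u_0+v_0)\Big(\frac u{u+v}-\frac{u_0}{u_0+v_0}\Big)^2\le(\sqrt u-\sqrt{u_0})^2+(\sqrt v-\sqrt{v_0})^2.$$

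*Proof:* The case $u=v=0$ is clear. Otherwise, let $\vartheta$ and $\vartheta_0$ be the polar angles of $(\sqrt u,\sqrt v)$ and $(\sqrt{u_0},\sqrt{v_0})$. The two ratios differ by $|\cos^2\vartheta-\cos^2\vartheta_0|\le|\sin(\vartheta-\vartheta_0)|$. The left side is therefore at most the squared distance from the second point to the line through the origin and the first point. $\square$
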